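\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hP}{\hat P}
\newcommand{\hQ}{\hat Q}
\newcommand{\hPi}{\hat\Pi}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}

\title{\bf Sharp Uniform Convergence Rates for Distance Covariance Optimal Weights under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance covariance optimal weights adjust for confounding of a continuous treatment, and an extension by Cheng and Chen also transports the source sample to a target population. Those authors proved that approximate minimizers of the weighting criterion over a Sobolev class converge uniformly to the oracle weight, and they left the rate open. We determine this rate. Take $p$ covariates, two samples with sizes of order $n$, weights in a ball of $W^{1,q}$, and $\beta=1-(p+1)/q$. If the oracle weight is strictly feasible, the worst-case uniform error of an $\epsilon$-tolerant minimizer has exact order
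\[
\{\epsilon+n^{-(p+3)/(p+2)}\}^{\beta/(2\beta+2p+4)} .
\]
The lower bound applies even to exact minimizers. It shows that the procedure misses the minimax rate $(\log n/n)^{\beta/(2\beta+p+1)}$ by a power of $n$. We then give a finite-dimensional convex program that attains the minimax rate without knowledge of the smoothness. With probability tending to one, its weights also have a smaller criterion value than every admissible Sobolev weight.
\end{abstract}

\noindent{\it Keywords:} balancing weights, continuous treatment, covariate shift, distance covariance, minimax rate, sparse grids

\section{Introduction}

The effect of a drug dose or of a pollutant concentration is commonly summarized by an average dose-response function (ADRF). Estimating it from observational data requires adjustment for confounding, for instance through the generalized propensity score \citep{hirano} or through doubly robust pseudo-outcomes \citep{kennedy}. If the study population differs from the population of interest, the covariate distribution must be adjusted as well.

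\citet{huling} proposed distance covariance optimal weights (DCOW), which minimize a measure of the dependence between treatment and covariates. \citet{cheng} extended this criterion to covariate shift. Their Theorem~1 states that approximate minimizers over a Sobolev class converge uniformly to the oracle source-to-target weight. It gives no rate, and their discussion lists rates as an open problem. The question matters because error bounds for the ADRF, both in their paper and in later work using DCOW \citep{liu}, take a convergence rate for the weights as an input.

Rates are known for other procedures. \citet{ai21} and \citet{ai26} analyse sieve weights for continuous treatments, under approximation conditions that call for more than one derivative. \citet{lin} obtain minimax pointwise and $L_1$ rates for density ratios by matching. The closest analysis of a distance-based criterion that we know is that of \citet{gerber}. They bound total variation by a power of the energy distance on a Sobolev ball, and deduce rates for any density in the ball within $O(n^{-1/2})$ of the data. We adapt their interpolation argument, but by itself it does not give the correct rate here.

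The paper has three main results. First, we prove a uniform rate that accounts for both the sample size and the optimization tolerance (Theorem~\ref{thm:upper}). The usual proof would compare a minimizer with the oracle weight, whose criterion value is of order $n^{-1}$. We construct an admissible weight with the smaller value $n^{-(p+3)/(p+2)}$ and use it in place of the oracle.

Second, we show that the resulting rate is exact (Theorem~\ref{thm:lower}). For suitable distributions, every exact minimizer has an error of that order. A minimizer flattens a narrow peak of the oracle weight, because the Sobolev norm saved in this way lowers the criterion more when it is spent on fitting sampling noise.

Third, we show that this rate is polynomially slower than the minimax rate, and we close the gap with a convex program (Theorem~\ref{thm:minimax}). Its objective uses a pilot estimate chosen by the rule of \citet{lepski} and \citet{gn}. The new point is that minimax uniform accuracy can be obtained together with better balance than the Sobolev class allows. All proofs are in the supplementary sections at the end.

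\section{Notation and problem setup}

The source sample contains independent copies $Z_i=(X_i,A_i)$, $i\le n_S$, of the covariates and treatment. Their law $P$ has density $p_S$ on $\Omega=\mathcal X\times\mathcal A\subset\R^d$, where $d=p+1$. An independent target sample $X_j^T$, $j\le n_T$, is drawn from a law $Q$ with density $p_T$ on $\mathcal X$. Put $N=n_S+n_T$ and $n=\min(n_S,n_T)$. Limits are taken as $n\to\infty$. Outcomes enter only in Section~\ref{sec:tslp}.

Hats denote empirical laws, and $P^A$ is the treatment marginal of $P$. Define
\[
\Pi=Q\otimes P^A,\qquad \hPi=\hQ\otimes\hP^A,\qquad w^*=d\Pi/dP .
\]
The function $w^*$ is the oracle weight. For a signed measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$, and $f\sigma$ is the measure with density $f$ with respect to $\sigma$. The norms $\|\cdot\|_r$ refer to Lebesgue measure.

Fix $d<q<\infty$, $M>1$ and $R>0$. Let
\[
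\cW=\{w\in W^{1,q}(\Omega):0\le w\le M,\ \|\nabla w\|_q\le R\},
\]
where Sobolev functions are identified with their continuous versions. Some bound such as $R$ is needed for uniform convergence, since the criterion does not depend on the values of $w$ away from the sample.

\begin{assumption}[Domain]\label{a1}
$\mathcal X\subset\R^p$ is a bounded Lipschitz domain and $\mathcal A$ is a bounded open interval.
\end{assumption}

\begin{assumption}[Overlap and smoothness]\label{a2}
$L^{-1}\le p_S\le L$ on $\Omega$, and $w^*\in\cW$.
\end{assumption}

\begin{assumption}[Strict feasibility]\label{a3}
$\gamma\le w^*\le M-\gamma$ and $\|\nabla w^*\|_q\le R-\gamma$.
\end{assumption}

Assumption~\ref{a1} holds throughout. Let $\cP_0$ be the set of pairs $(P,Q)$ satisfying Assumption~\ref{a2}, and let $\cP$ be the subset that also satisfies Assumption~\ref{a3}. No separate smoothness of $p_S$ or $p_T$ is required. We take $L^{-1}<|\Omega|^{-1}<L$ and $0<\gamma<\min(1,M-1,R)$, so that the uniform distributions satisfy all the inequalities strictly. Constants $c,C>0$ may change from line to line and, unless stated otherwise, depend only on $\Omega,q,M,R,L,\gamma$. When we write $n_S\asymp n_T$, they may also depend on the bounds for $n_S/n_T$.

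The following quantities are used throughout:
\[
\beta=1-\frac dq,\qquad \alpha=\frac{\beta}{2\beta+2p+4},\qquad
v_n=n^{-\frac{p+3}{p+2}},\qquad \rho_n=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}} .
\]
Since $\beta<1$ and $(p+3)(2\beta+p+1)<(p+2)(2\beta+2p+4)$, each term of
\begin{equation}\label{order}
n^{-1/(p+3)}\ll\rho_n\ll v_n^\alpha\ll n^{-\alpha}
\end{equation}
is smaller than the next by a power of $n$.

\section{Properties of the weighting criterion}

\subsection{Hilbert-space form and convexity}

For $k\ge1$, let $\omega_k(t)=(c_k|t|^{k+1})^{-1}$ on $\R^k$, with $c_k=\pi^{(k+1)/2}/\Gamma\{(k+1)/2\}$. Let $\phi_T$ and $\phi_A$ be the characteristic functions of $\hQ$ and $\hP^A$, and put
\[
e_t(x)=e^{it^\top x}-\phi_T(t),\qquad e'_s(a)=e^{isa}-\phi_A(s).
\]
For $w$ with $\hP(w)=1$, the criterion of \citet[Definition~1]{cheng} is
\[
D_N(w)=\iint|\hP(we_te'_s)|^2\omega_p(t)\omega_1(s)\,dt\,ds
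+\int|\hP(we_t)|^2\omega_p(t)\,dt+\int|\hP(we'_s)|^2\omega_1(s)\,ds .
\]
Expanding the product $e_te'_s$ gives their expression. We use the same formula for weight vectors $(w_i)_{i\le n_S}$ with mean one.

Define $\Phi_k(x)=(1,\ t\mapsto e^{it^\top x}-1)\in\mathbb C\oplus L^2(\omega_k)$. For a finite signed measure $\sigma$ on $\Omega$, put
\[
\|\sigma\|_*=\Big\|\int\Phi_p(x)\otimes\Phi_1(a)\,d\sigma(x,a)\Big\| .
\]

\begin{proposition}[Hilbert-space form]\label{prop:hilbert}
There is a data-dependent Hilbert seminorm $\|\cdot\|_N$ such that $c\|\sigma\|_*\le\|\sigma\|_N\le C\|\sigma\|_*$ and
\[
D_N(w)=\|w\hP-\hPi\|_N^2\qquad\text{whenever }\hP(w)=1 .
\]
In particular, $D_N$ and $D_N^{1/2}$ are convex on this hyperplane.
\end{proposition}

This is an instance of the correspondence between distances and kernels described by \citet{sej}. \citet{cheng} note that the matrix in their quadratic program can be indefinite. The proposition shows that the program is nevertheless convex on its feasible set.

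\subsection{What a small criterion value implies}

The next lemma is a uniform-norm analogue, for weighted empirical measures, of the comparison inequality of \citet{gerber}.

\begin{lemma}[Stability]\label{lem:stab}
Let $(P,Q)\in\cP_0$ and $B>0$. There is an event, determined by the source sample and of probability at least $1-Cn_S^{-2}$, on which
\[
\|f\|_\infty\le C_B\big(\|f\hP\|_*^{2\alpha}+\rho_n\big)
\]
for every $f$ satisfying $\|f\|_\infty\le B$ and $|f(z)-f(z')|\le B|z-z'|^\beta$ on $\Omega$.
\end{lemma}

\subsection{How small the criterion can be made}

\begin{lemma}[Calibrated oracle weight]\label{lem:comp}
Let $(P,Q)\in\cP$, and let $T$ be a power of two with $(\log n)^{-1}\le Tn^{-1/(p+2)}\le(\log n)^3$. There is a random $w_T\in W^{1,q}(\Omega)$ with $\hP(w_T)=1$ such that, for large $n$ and uniformly in $T$ and $(P,Q)$,
\[
\E D_N(w_T)\le\frac C{nT},\qquad
\E\|\nabla(w_T-w^*)\|_q\le C\Big(\frac{T^{p+2}}n\Big)^{1/2},\qquad
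\E\|w_T-w^*\|_\infty=o(\rho_n).
\]
\end{lemma}

The function $w_T$ is a proof device and depends on $(P,Q)$. It multiplies $w^*$ by a linear correction, in the spirit of survey calibration \citep{deville}, that cancels the imbalance at coarse resolutions. Because $\|\cdot\|_*$ is a tensor norm, these resolutions are taken from a generalized sparse grid of the kind studied by \citet{griebel}. Each observation is left out of its own correction, which removes a bias that would otherwise dominate. The proof is in Supplementary Section~\ref{s:comp}.

\section{Optimization weights}

\subsection{The constrained problem}

Let $\cW_N=\{w\in\cW:\hP(w)=1\}$. This set contains the constant one and is compact in the uniform norm, so $V_N=\min_{\cW_N}D_N$ is attained. The set of $\epsilon$-tolerant minimizers and its largest error are
\[
\cM_N(\epsilon)=\{w\in\cW_N:D_N(w)\le V_N+\epsilon\},\qquad
e_N(\epsilon)=\sup_{w\in\cM_N(\epsilon)}\|w-w^*\|_\infty .
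\]
The constraint $\hP(w)=1$ is the one in the finite program of \citet{cheng}, and their energy integrals diverge without it. Their function class is normalized by $P(w)=1$. Theorem~\ref{thm:upper} also holds for that class, with $D_N$ evaluated at $w/\hP(w)$; see Supplementary Section~\ref{s:upper}.

\begin{proposition}[Optimal value]\label{prop:value}
Uniformly over $\cP$, $V_N=O_p(v_n)$. If $n_S\asymp n_T$, there is $c>0$ such that $\Pr(V_N\ge cv_n)\to1$ uniformly over $\cP$.
\end{proposition}

\subsection{Exact rate of uniform convergence}

\begin{theorem}[Upper bound]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(P,Q)\in\cP_0$, with the samples taken as initial segments of two infinite sequences. Almost surely, for all large $n$ and all $\epsilon\ge0$,
\[
e_N(\epsilon)\le C(\epsilon+n^{-1}\log n)^\alpha .
\]
\item[(b)] For every $\eta>0$ there is $C_\eta<\infty$ such that
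\[
\liminf_{n\to\infty}\inf_{\cP}\Pr\big\{e_N(\epsilon)\le C_\eta(\epsilon+v_n)^\alpha\text{ for all }\epsilon\ge0\big\}\ge1-\eta .
\]
\end{enumerate}
\end{theorem}

Both parts are simultaneous in $\epsilon$, so the tolerance may be random. Part~(a) is a quantitative form of Theorem~1 of \citet{cheng}, under the added density bounds of Assumption~\ref{a2}. Part~(b) improves it by a power of $n$ for accurate minimizers, and no further improvement is possible.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Suppose $n_S\asymp n_T$. For every $\eta>0$ there is $c_\eta>0$ with the following properties.
\begin{enumerate}
\item[(a)] All sufficiently accurate minimizers, including the exact ones, have an error of order $v_n^\alpha$ in the worst case:
\[
\liminf_{n\to\infty}\sup_{\cP}\Pr\big\{\|w-w^*\|_\infty\ge c_\eta v_n^\alpha\text{ for every }w\in\cM_N(c_\eta v_n)\big\}\ge1-\eta .
\]
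\item[(b)] For every deterministic sequence $0\le\epsilon_N\to0$,
\[
\liminf_{n\to\infty}\sup_{\cP}\Pr\big\{e_N(\epsilon_N)\ge c_\eta(\epsilon_N+v_n)^\alpha\big\}\ge1-\eta .
\]
\end{enumerate}
\end{theorem}

The proof is in Supplementary Section~\ref{s:lower}. It supposes that a minimizer reproduces a narrow peak of $w^*$, and then cuts the peak off. This frees a fixed amount of gradient norm. After a local repair of the two marginals, the cut has little effect on $D_N$. The freed norm allows a step towards a weight from Lemma~\ref{lem:comp} that lowers $D_N$, which contradicts minimality.

The two theorems also show how accurately the program should be solved. A tolerance of order $v_n$ is enough for the best rate, whereas a tolerance of order $n^{-1}$ can lose a power of $n$.

\subsection{Weights that attain the minimax rate}\label{sec:minimax}

For $z\in\Omega$ and $j\ge0$, let $B_j(z)$ be the cube of side $3\cdot2^{-j}$ concentric with the half-open dyadic cube of side $2^{-j}$ that contains $z$. Let $j_n$ be the largest $j$ with $2^{jd}\le n/\log^2n$. For each source point and each $j\le j_n$, write $B=B_j(Z_i)$ and set
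\[
r_{ij}=\frac{\hPi(B)}{\hP(B)},\qquad
\sigma_{ij}=7M\Big\{\frac{\log n}{n\hP(B)}\Big\}^{1/2},\qquad
I_{ij}=[r_{ij}-2\sigma_{ij},\ r_{ij}+2\sigma_{ij}] .
\]
Take the smallest $j$ for which $\bigcap_{k=j}^{j_n}I_{ik}$ is nonempty, and let $\tilde w_i$ be the midpoint of that intersection. This is the interval rule of \citet{gn}. The pilot $\tilde w$ carries no guarantee of balance, so we define $\hat w$ as a solution of
\begin{equation}\label{prog}
\min_{w\in\R^{n_S}}\ \max_i|w_i-\tilde w_i|
\quad\text{subject to}\quad
\sum_iw_i=n_S,\quad 0\le w_i\le M,\quad D_N(w)\le\frac{v_n}{\log n}.
\end{equation}
If the program is infeasible, set $\hat w_i=1$. By Proposition~\ref{prop:hilbert}, \eqref{prog} is a second-order cone program. It does not involve $q$, $R$, $L$ or $\gamma$.

\begin{theorem}[Adaptive minimax weights]\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item[(a)] With probability tending to one uniformly over $\cP$,
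\[
\max_i|\hat w_i-w^*(Z_i)|\le C\rho_n\qquad\text{and}\qquad D_N(\hat w)\le v_n/\log n .
\]
If $n_S\asymp n_T$, it follows that $D_N(\hat w)=o_p(V_N)$.
\item[(b)] If $n_S\asymp n_T$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\inf_{\check w}\sup_{\cP}\Pr\big\{\max_i|\check w_i-w^*(Z_i)|\ge c\rho_n\big\}\ge1/2,
\]
where the infimum is over all estimators. The same holds for estimators of the function $w^*$ under the loss $\|\cdot\|_\infty$.
\end{enumerate}
\end{theorem}

Part~(b) follows the classical many-hypotheses argument \citep[Chapter~2]{tsybakov}. Together with \eqref{order} and Theorem~\ref{thm:lower}, it shows that Sobolev-constrained minimization is not minimax for any $p$ and $q$. For example, when $p=1$ and $q$ is large, the exponents of $1/n$ are close to $1/8$ for a tolerance of $n^{-1}$, to $1/6$ for exact minimizers, and to $1/4$ for \eqref{prog}.

\section{Asymptotic properties of the dose-response estimator}\label{sec:tslp}

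Now let each source unit have an outcome $Y_i$, with $\mu^*(z)=\E(Y\mid Z=z)$. The two-sample local linear estimator $\hat\theta(w,\mu)$ of \citet{cheng} is the intercept in a local linear regression of
\[
\{Y_i-\mu(Z_i)\}w_i+\int\mu(x,A_i)\,d\hQ(x)
\]
on $A_i$ at a point $a_0\in\mathcal A$. We use a bandwidth $h$ and a kernel that is a bounded, compactly supported probability density. The normal limit in their Theorem~3 assumes that estimating $w$ and $\mu$ has a negligible effect. The rates above give an explicit sufficient condition.

\begin{corollary}[Nuisance discrepancy]\label{cor}
Let $(P,Q)\in\cP$, let $\operatorname{var}(Y\mid Z)$ be bounded, and let $h\to0$ with $nh\to\infty$. Suppose that $\hat\mu$ is fitted on independent data and $\|\hat\mu-\mu^*\|_\infty=O_p(s_n)$. Let $\hat w$ be computed without the outcomes, either as an $O(v_n)$-tolerant minimizer, with $r_n=v_n^\alpha$, or from \eqref{prog}, with $r_n=\rho_n$. Then
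\[
\hat\theta(\hat w,\hat\mu)-\hat\theta(w^*,\mu^*)=O_p\big\{(r_n+s_n)(nh)^{-1/2}+r_ns_n\big\}.
\]
This is $o_p\{(nh)^{-1/2}\}$ when $s_n\to0$ and $r_ns_n(nh)^{1/2}\to0$.
\end{corollary}

\section{Discussion}

We have found the exact worst-case uniform rate of Sobolev-constrained DCOW under covariate shift, including its dependence on the optimization tolerance. The rate is set by the covariate marginal, where a bounded gradient can absorb sampling noise only down to the scale $n^{-1/(p+2)}$. The imbalance that remains is large enough to hide peaks of $w^*$ that other estimators detect. Program~\eqref{prog} avoids this loss and improves the balance as well.

The results have some limits. The sharp rate requires strict feasibility, and without it we have only Theorem~\ref{thm:upper}(a). The lower bounds are worst-case statements and assume comparable sample sizes. We treat one derivative, as \citet{cheng} do, and we do not analyse their finite program with no smoothness constraint. The constants in \eqref{prog} were chosen for the proofs, and we have not studied its performance in small samples.

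\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Preliminaries}

\subsection{Standard facts}

We use the following facts about bounded Lipschitz domains \citep{adams}.
\begin{itemize}
\item A ball of radius $r\le1$ centred in $\Omega$ meets $\Omega$ in volume at least $cr^d$. The same holds for $\mathcal X$ and $\mathcal A$ in their dimensions.
\item There is a bounded extension operator from $W^{1,q}(\Omega)$ to $W_0^{1,q}(B_0)$, for a fixed cube $B_0\supset\bar\Omega$.
\item By Morrey's inequality, $\cW$ is bounded in the H\"older space of order $\beta$. Also, $\|g\|_\infty\le C\ell^\beta\|\nabla g\|_q$ if $g\in W_0^{1,q}(B)$ for a cube $B$ of side $\ell$.
\item For $r>d$, $\|g\|_\infty\le C_r\|g\|_r^{1-d/r}\|g\|_{W^{1,r}}^{d/r}$.
\end{itemize}
The concentration and moment inequalities named below are in \citet{blm}.

On $\cP$, the density $w^*p_S$ of $\Pi$ lies in $[\gamma/L,ML]$. Integrating out one variable shows that the densities of $Q$ and $P^A$ are also bounded above and below.

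An average over all pairs $(X_j^T,Z_i)$ is a mixture of averages over $n$ disjoint pairs \citep[Section~5]{hoeffding}. By Jensen's inequality, the expectation of a convex function of such an average is at most the corresponding expectation for $n$ independent pairs. We apply this to the centred random measure
\[
\xi=\hPi-w^*\hP=\frac1{n_Sn_T}\sum_{i,j}\big\{\delta_{(X_j^T,A_i)}-w^*(Z_i)\delta_{Z_i}\big\}.
\]
For Hilbert-valued $F$, real $f$ and $r\ge2$, orthogonality and Rosenthal's inequality give
\begin{equation}\label{mom}
\E\|\xi(F)\|^2\le\frac{C\,\Pi(\|F\|^2)}n,\qquad
\E|\xi(f)|^r\le C_r\Big[\Big\{\frac{\Pi(f^2)}n\Big\}^{r/2}+\frac{\Pi(|f|^r)}{n^{r-1}}\Big].
\end{equation}

\subsection{Properties of the norm}

Lemma~1 of \citet{szekely} gives $\|\Phi_k(x)-\Phi_k(x')\|^2=2|x-x'|$. Hence
\begin{equation}\label{tv}
|\sigma(\Omega)|\le\|\sigma\|_*\le C|\sigma|(\Omega).
\end{equation}
For product measures, $\|\sigma_1\otimes\sigma_2\|_*=\|\sigma_1(\Phi_p)\|\,\|\sigma_2(\Phi_1)\|$. If $\sigma_1$ has mass zero, total variation $m$, and support of diameter at most $r$, then
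\begin{equation}\label{local}
\|\sigma_1(\Phi_p)\|\le m(2r)^{1/2}.
\end{equation}
The same bound holds for $\sigma_2$.

For $f\in C_c^\infty(\R^k)$, write $f(x)=\int e^{it^\top x}\check f(t)\,dt$ and put $[f]^2=f(0)^2+\int|\check f|^2/\omega_k$. Since $f(x)=f(0)+\int(e^{it^\top x}-1)\check f(t)\,dt$, the value $f(x)$ is a fixed linear functional of $\Phi_k(x)$, with norm $[f]$. The same is true of the constant one, with $[1]=1$. Therefore
\begin{equation}\label{dual}
|\sigma(f_1\otimes f_2)|\le[f_1][f_2]\,\|\sigma\|_* .
\end{equation}

Suppose that $f$ is a sum of $m$ disjointly supported translates of $\psi(\cdot/h)$ with bounded coefficients, where $\psi\in C_c^\infty(\R^k)$ is fixed and $h\le1$. Plancherel's identity gives $\int|\check f|^2\le Cmh^k$ and $\int|\check f|^2|t|^{2k+2}\le Cmh^{-k-2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bumps}
[f]^2\le Cm/h .
\end{equation}

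\subsection{Proof of Proposition~\ref{prop:hilbert}}

Define $\|\cdot\|_N$ in the same way as $\|\cdot\|_*$, with features $(1,t\mapsto e_t(x))$ and $(1,s\mapsto e'_s(a))$. The first feature is the image of $\Phi_p(x)$ under the map $(b,f)\mapsto(b,f+b(1-\phi_T))$. Since $\|1-\phi_T\|_{L^2(\omega_p)}^2\le2\sup_{\mathcal X}|x|$, this map and its inverse have norms at most $C$. The second feature is treated in the same way, and taking tensor products proves that the seminorms are equivalent.

The tensor product space has four orthogonal components. In them, $\hPi$ has coordinates $(1,0,0,0)$, and $w\hP$ has coordinates $\hP(w)$, $\hP(we_t)$, $\hP(we'_s)$ and $\hP(we_te'_s)$. This proves the identity. Convexity follows because $w\mapsto w\hP-\hPi$ is affine. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

The cubes of Section~\ref{sec:minimax} satisfy $P\{B_j(z)\}\asymp2^{-jd}$. Consider the event that
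\begin{equation}\label{occ}
\hP\{B_j(z)\}\ge c2^{-jd}\quad\text{for all }z\in\Omega\text{ and all }j\text{ with }2^{jd}\le n_S/\log^2n_S .
\end{equation}
It involves $O(n_S)$ cubes. By Chernoff's bound, it fails with probability at most $Cn_S\exp(-c\log^2n_S)\le Cn_S^{-2}$.

Let $t=\|f\|_\infty/2>0$. After a change of sign if necessary, choose $z$ with $f(z)\ge t$. Let $h=2^{-j}$ be the largest dyadic number with $B(3\sqrt d\,h)^\beta\le t/2$. Then $h^\beta\asymp t$, with constants depending on $B$, and $f(y)\ge t/2$ whenever $y\in\Omega$ and $|y-z|_\infty\le3h$.

If $2^{jd}>n_S/\log^2n_S$, then $t\le C_B(\log^2n_S/n_S)^{\beta/d}\le C_B\rho_n$. Otherwise, take a fixed smooth product function $0\le\psi\le1$ that equals one on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. By \eqref{occ}, \eqref{dual} and \eqref{bumps},
\[
cth^d\le\hP\big[f\,\psi\{(\cdot-z)/h\}\big]\le Ch^{-1}\|f\hP\|_* .
\]
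Hence $t^{(\beta+d+1)/\beta}\le C_B\|f\hP\|_*$. Since $2\alpha=\beta/(\beta+d+1)$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:comp}}\label{s:comp}

\paragraph{Step 1: a multiscale kernel.}
Fix a smooth $\psi\ge0$ that is supported in the unit ball and positive at the origin. For $j\ge0$, put
\[
s_j^X(x,x')=\frac{\psi\{2^j(x-x')\}}{\int\psi\{2^j(y-x')\}\,dQ(y)} .
\]
The denominator is of order $2^{-jp}$. The measure $s_j^X(\cdot,x')Q$ is a probability measure supported within $2^{-j}$ of $x'$. Define $s_k^A$ from $P^A$ in the same way, and set $s_{-1}^X=s_{-1}^A=0$. Let
\[
K_{jk}(z,z')=(s_j^X-s_{j-1}^X)(x,x')\,(s_k^A-s_{k-1}^A)(a,a'),\qquad m_{jk}=2^{pj+k}.
\]
Then $|K_{jk}|\le Cm_{jk}$, and the gradient of $K_{jk}$ in either argument is at most $C2^{j\vee k}m_{jk}$. With either argument fixed, $K_{jk}$ is supported on a set of $\Pi$-measure at most $C/m_{jk}$.

Write $T=2^J$, and define
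\[
\Lambda=\{(j,k):j,k\ge0,\ j\vee k+\tfrac12(j\wedge k)\le J\},\qquad K=\sum_\Lambda K_{jk},\qquad\kappa=T^{p/2+1/(6p)}.
\]
Put $l=j\wedge k$. Then $pj+k\le p(j\vee k)+l$, and $l\le2J/3$ on $\Lambda$. Summing first over $j\vee k$ gives
\begin{align}
\sum_\Lambda m_{jk}^{1/2}&\le CT^{p/2}\sum_{l\le2J/3}2^{l(2-p)/4}\le C\kappa,\label{sum1}\\
\sum_\Lambda2^{j\vee k}m_{jk}^{1/2}&\le CT^{(p+2)/2}\sum_{l\ge0}2^{-lp/4}\le CT^{(p+2)/2},\label{sum2}\\
\sum_{(j,k)\notin\Lambda}2^{-(j+k)/2}&\le CT^{-1/2}\sum_{l\ge0}2^{-l/4}\le CT^{-1/2}.\label{sum3}
\end{align}
In the stated range of $T$, and for large $n$, we have $\kappa^2/n\le T^{-3/2}$. In particular, $m_{jk}\le n$ on $\Lambda$. By \eqref{sum1}, the $L^2(\Pi)$ norm of $K$ in either argument is at most $C\kappa$.

By \eqref{local}, $\|K_{jk}(\cdot,z')\Pi\|_*\le C2^{-(j+k)/2}$; a factor with index zero is simply bounded. The sum of these measures over $j,k\le m$ telescopes to $s_m^X(\cdot,x')Q\otimes s_m^A(\cdot,a')P^A$. This converges to $\delta_{z'}$ in $\|\cdot\|_*$ as $m\to\infty$. Hence \eqref{sum3} gives
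\[
\sup_{z'}\|\delta_{z'}-K(\cdot,z')\Pi\|_*\le CT^{-1/2}.
\]
Set $u_0(z)=\int K(z,z')\,d\xi(z')$. Then $\xi-u_0\Pi=\int\{\delta_{z'}-K(\cdot,z')\Pi\}\,d\xi(z')$, so \eqref{mom} yields
\begin{equation}\label{resid}
\E\|\xi-u_0\Pi\|_*^2\le C/(nT).
\end{equation}

\paragraph{Step 2: removing the diagonal.}
Define
\[
G(z,z')=\int K\{z,(y,a')\}\,d\hQ(y)-w^*(z')K(z,z'),\qquad b(z)=G(z,z)/n_S,
\]
and put $u=u_0-b$. Since $u_0=n_S^{-1}\sum_lG(\cdot,Z_l)$, we have $u(Z_i)=n_S^{-1}\sum_{l\ne i}G(Z_i,Z_l)$. The weight $w^\circ=w^*(1+u)$ therefore satisfies
\begin{equation}\label{decomp}
w^\circ\hP-\hPi=(u_0\Pi-\xi)+\frac1{n_S^2}\sum_{i\ne l}H(Z_i,Z_l)-\frac{u_0\Pi}{n_S},
\end{equation}
where $H(z,z')=G(z,z')w^*(z)\delta_z-G(\cdot,z')\Pi$.

Condition on the target sample. Because $w^*P=\Pi$, we have $\int H(z,z')\,dP(z)=0$ for every $z'$. Put $H_1(z)=\int H(z,z')\,dP(z')$. Then $H_1$ is centred, and $H(z,z')-H_1(z)$ is centred in each argument. By orthogonality,
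\[
\E\Big\|\frac1{n_S^2}\sum_{i\ne l}H(Z_i,Z_l)\Big\|_*^2
\le\frac{\E\|H_1(Z_1)\|_*^2}{n_S}+\frac{2\,\E\|H(Z_1,Z_2)\|_*^2}{n_S^2}.
\]
We bound the two expectations, now averaging over the target sample as well.

The function $G(\cdot,z')$ is an integral of the functions $K(\cdot,y)$ against a measure of total variation at most $1+M$. Since $P\le\Pi/\gamma$,
\[
\E\|H(Z_1,Z_2)\|_*^2\le C\,\E G(Z_1,Z_2)^2\le C\kappa^2 .
\]
Next, $G_1(z)=\int G(z,z')\,dP(z')$ equals $\{(\hQ-Q)\otimes P^A\}\{K(z,\cdot)\}$. Thus
\[
\E\|H_1(Z_1)\|_*^2\le C\,\E G_1(Z_1)^2\le C\kappa^2/n_T .
\]
Finally, $\E\|u_0\Pi\|_*^2\le C\kappa^2/n$ by \eqref{tv} and \eqref{mom}. The last two terms of \eqref{decomp} therefore have second moment at most $C\kappa^2/n^2\le C/(nT)$. Together with \eqref{resid}, this gives
\begin{equation}\label{imb}
\E\|w^\circ\hP-\hPi\|_*^2\le C/(nT).
\end{equation}

\paragraph{Step 3: size and smoothness of the correction.}
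For $(j,k)\in\Lambda$ and $r\ge2$, \eqref{mom} and $m_{jk}\le n$ give
\[
\big[\E|\xi\{K_{jk}(z,\cdot)\}|^r\big]^{1/r}\le C_r(m_{jk}/n)^{1/2}.
\]
The same bound holds for the gradient in $z$, with an extra factor $2^{j\vee k}$. By Minkowski's inequality, \eqref{sum1} and \eqref{sum2},
\[
(\E\|u_0\|_r^r)^{1/r}\le C_r\kappa n^{-1/2},\qquad
(\E\|\nabla u_0\|_r^r)^{1/r}\le C_r(T^{p+2}/n)^{1/2}.
\]
The second bound is at most a power of $\log n$. Up to such a power, the first is $n^{-\{1-1/(6p)\}/(p+2)}$. Moreover, $\{1-1/(6p)\}/(p+2)>1/(p+3)$ for all $p\ge1$. The interpolation inequality for $\|\cdot\|_\infty$, with $r$ large, now gives $\E\|u_0\|_\infty=o(n^{-1/(p+3)})$.

For the diagonal term, $\sum_\Lambda m_{jk}\le C\kappa^2$ and $w^*\in\cW$ imply
\[
\|b\|_\infty\le C\kappa^2/n\le CT^{-3/2},\qquad \|\nabla b\|_q\le CT\kappa^2/n\le CT^{-1/2}.
\]
Also, $\|\nabla(w^*u)\|_q\le R\|u\|_\infty+M\|\nabla u\|_q$. In the stated range of $T$, $(T^{p+2}/n)^{1/2}$ is at least a negative power of $\log n$, so it dominates the polynomially small terms. By \eqref{order}, $w^\circ$ satisfies the last two bounds of the lemma.

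Finally, set $w_T=w^\circ+1-\hP(w^\circ)$. The added constant does not affect the gradient, and by \eqref{tv} its absolute value is at most $\|w^\circ\hP-\hPi\|_*$. All three bounds now follow from \eqref{imb} and Proposition~\ref{prop:hilbert}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{s:upper}

Let $w_0\in\cW_N$ and $w\in\cM_N(\epsilon)$. Since $D_N(w)\le D_N(w_0)+\epsilon$, Proposition~\ref{prop:hilbert} gives $\|(w-w_0)\hP\|_*^2\le C\{D_N(w_0)+\epsilon\}$. On the event of Lemma~\ref{lem:stab}, it follows that
\begin{equation}\label{basic}
e_N(\epsilon)\le\|w_0-w^*\|_\infty+C\{D_N(w_0)+\epsilon\}^\alpha+C\rho_n\qquad\text{for all }\epsilon\ge0.
\end{equation}

\paragraph{Part (a).}
Write
\[
\xi=(\hQ-Q)\otimes\hP^A+Q\otimes(\hP^A-P^A)-w^*(\hP-P).
\]
The norm of each term is at most a constant times the norm of a centred one-sample average of bounded Hilbert-valued variables. Apply the bounded differences inequality and the Borel--Cantelli lemma to each sample separately. Almost surely, for large $n$, we have $\|\xi\|_*^2\le Cn^{-1}\log n$ and the event of Lemma~\ref{lem:stab} occurs.

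Take $w_0=(1-\tau)w^*+\tau m$, where $m=0$ if $\hP(w^*)\ge1$ and $m=M$ otherwise. Choose $\tau\in[0,1]$ so that $\hP(w_0)=1$. Then $w_0\in\cW_N$ and $\tau\le C|\hP(w^*)-1|\le C\|\xi\|_*$. Both $\|w_0-w^*\|_\infty$ and $D_N(w_0)^{1/2}$ are thus at most $C\|\xi\|_*$, and \eqref{basic} gives the claim.

\paragraph{Part (b).}
Use Lemma~\ref{lem:comp} with $T$ within a factor of two of $\vartheta n^{1/(p+2)}$, where $\vartheta$ is a small constant. By Markov's inequality, we can choose $\vartheta$ and then $C_\eta$ so that, with probability at least $1-\eta/2$ for large $n$,
\begin{equation}\label{goodT}
\|\nabla(w_T-w^*)\|_q\le\gamma/2,\qquad \|w_T-w^*\|_\infty\le\rho_n,\qquad D_N(w_T)\le C_\eta v_n .
\end{equation}
Assumption~\ref{a3} then gives $w_T\in\cW_N$. Apply \eqref{basic} with $w_0=w_T$ and use \eqref{order}. This also proves the upper bound in Proposition~\ref{prop:value}. \qed

\paragraph{The population normalization.}
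Suppose instead that $D_N(\bar w)$ is minimized over $\{w\in\cW:P(w)=1\}$, where $\bar w=w/\hP(w)$. Because $\cW$ is compact in the uniform norm, $\sup_{\cW}|(\hP-P)(w)|\to0$, both almost surely and in probability uniformly in $P$. The functions $\bar w$ therefore eventually lie in a fixed H\"older ball. The argument above bounds $\|\bar w-w^*\|_\infty$, with the admissible competitors $w^*$ in part~(a) and $w_T/P(w_T)$ in part~(b). Since $w=\bar w/P(\bar w)$ and $P(w^*)=1$, we have $\|w-w^*\|_\infty\le C\|\bar w-w^*\|_\infty$.

\section{Lower bounds for the constrained problem}\label{s:lower}

Throughout this section, $n_S\asymp n_T$.

\subsection{A uniform sampling bound}

\begin{lemma}\label{lem:unif}
Let $B\subset\R^d$ be a cube of side $\ell$, let $f$ be a fixed measurable function with $|f|\le1$, and let $d<s\le q$. If $p_S\le L$, then
\[
\E\sup\big\{\|fg(\hP-P)\|_*:g\in W_0^{1,q}(B),\ \|\nabla g\|_q\le1\big\}\le C_s\,\ell^{\beta+d}(n_S\ell^d)^{-1/s}.
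\]
\end{lemma}

\begin{proof}
We have $g(z)=\int_B\Gamma(z-y)^\top\nabla g(y)\,dy$, where $\Gamma(z)=z/(|S^{d-1}|\,|z|^d)$ is the gradient of the Newtonian potential. This is classical for $g\in C_c^\infty(B)$. It extends to every $g\in W_0^{1,q}(B)$ and every $z$ by density, because $\Gamma$ is locally in $L^{q/(q-1)}$.

Let $r=s/(s-1)$, so that $1<r<2$ and $(d-1)r<d$. For $y\in B$, put $S_k(y)=\|f1_B\Gamma_k(\cdot-y)(\hP-P)\|_*$. For independent Hilbert-valued variables $U_i$, symmetrization gives
\[
\E\Big\|\sum(U_i-\E U_i)\Big\|^r\le2^r\,\E\Big(\sum\|U_i\|^2\Big)^{r/2}\le2^r\sum\E\|U_i\|^r .
\]
Hence
\[
\E S_k(y)^r\le Cn_S^{1-r}\int_B|z-y|^{-(d-1)r}dz\le C_sn_S^{1-r}\ell^{d-(d-1)r}.
\]
Integrating over $y$ gives $\E\|S_k\|_{L^r(B)}\le C_sn_S^{-1/s}\ell^{d+1-2d/s}$. By H\"older's inequality,
\[
\|fg(\hP-P)\|_*\le\sum_{k=1}^d\|\partial_kg\|_s\|S_k\|_{L^r(B)},\qquad \|\partial_kg\|_s\le\ell^{d/s-d/q}.
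\]
Combining these bounds proves the lemma.
\end{proof}

Define $h_n$ by $h_n^{\beta+d+1}=v_n^{1/2}$, so that $h_n^\beta=v_n^\alpha$. Since $(p+1)(p+3)<(p+2)(\beta+p+2)$, the quantity $nh_n^{2d}$ grows like a positive power of $n$. Thus $nh_n^{d+s}\to\infty$ when $s$ is close enough to $d$. For cubes whose side $\ell$ is at least a fixed multiple of $h_n$, Lemma~\ref{lem:unif} therefore gives
\begin{equation}\label{small}
\sup\big\{\|g(\hP-P)\|_*:g\in W_0^{1,q}(B),\ \|\nabla g\|_q\le1\big\}=o_p(\ell^{\beta+d+1}).
\end{equation}

\subsection{The lower bound in Proposition~\ref{prop:value}}

We use duality with a signed sum of bumps. This is a familiar way to bound energy distances from below; see, for example, \citet{colasanto}.

Let $T=\lambda n^{1/(p+2)}$ for a large constant $\lambda$. Choose $m\asymp T^p$ disjoint cubes of side $1/T$ inside $\mathcal X$. In the $l$th cube, place two disjointly supported translates $\psi_l^+$ and $\psi_l^-$ of $\psi(T\,\cdot)$, where $\psi\ge0$ is a fixed smooth bump. Set $\psi_l=\psi_l^+-c_l\psi_l^-$, with $c_l\asymp1$ chosen so that $Q(\psi_l)=0$.

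Since $m\le n_T$ for large $n$, we have $\E\hQ(\psi_l)^2\asymp(mn)^{-1}$ and $\E\hQ(\psi_l)^4\le C(mn)^{-2}$. H\"older's inequality then gives $\E|\hQ(\psi_l)|\ge c(mn)^{-1/2}$. Let $S=\sum_l|\hQ(\psi_l)|$. Changing one target observation changes $S$ by at most $C/n$, so $\operatorname{var}(S)\le C/n$ by the Efron--Stein inequality. As $m\to\infty$, with probability tending to one,
\[
S\ge c(m/n)^{1/2}\ge c\lambda^{p/2}n^{-1/(p+2)}.
\]

Put $f(x)=\sum_l\operatorname{sign}\{\hQ(\psi_l)\}\psi_l(x)$. This function is bounded, depends only on the target sample, and satisfies $\hPi(f)=S$. For $w\in\cW$, we have $P(wf)=\Pi(fw/w^*)$. For each fixed $a$, subtract from $w/w^*$ its average over each cube in $x$. This does not change the integral, because $Q(\psi_l)=0$. Poincar\'e's inequality on the cubes now gives
\[
|P(wf)|\le CT^{-1}\|\nabla(w/w^*)\|_1\le C\lambda^{-1}n^{-1/(p+2)}.
\]

Next, condition on the target sample and extend each $w$ to the fixed cube $B_0$. Lemma~\ref{lem:unif} with $s<d+1=p+2$, together with \eqref{tv}, gives
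\[
\sup_{w\in\cW}|(\hP-P)(wf)|=O_p(n^{-1/s})=o_p(n^{-1/(p+2)}).
\]
Fix $\lambda$ large enough. With probability tending to one, $\hPi(f)-\hP(wf)\ge n^{-1/(p+2)}$ for all $w\in\cW$. By \eqref{bumps}, $[f]^2\le CT^{p+1}$. Hence \eqref{dual} and Proposition~\ref{prop:hilbert} give $V_N\ge cn^{-2/(p+2)}T^{-(p+1)}\ge cv_n$. All bounds are uniform over $\cP$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Fix $\varphi(x,a)=\varphi_1(x)\varphi_2(a)$ in $C_c^\infty\{(-1,1)^d\}$, with $\int\varphi_1=\int\varphi_2=0$ and $\min\varphi=-1$. For $z_0\in\Omega$, let $Q$ be uniform and take
\begin{equation}\label{alt}
p_S(z)=|\Omega|^{-1}\big[1+t\varphi\{(z-z_0)/h\}\big],\qquad t=c_0h^\beta .
\end{equation}
Then $\Pi$ is uniform and $w^*=1/(|\Omega|p_S)$. Both $\|\nabla p_S\|_q$ and $\|\nabla w^*\|_q$ are at most $Cc_0$. Fix $c_0$ small enough that this pair belongs to $\cP$ for all small $h$. Outside the cube $B_h=z_0+(-h,h)^d$ we have $w^*=1$. Also, $1+t\le\max w^*\le1+Ct$.

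Take $h=\vartheta h_n$, where $\vartheta\in(0,1)$ will be chosen last. The constants below do not depend on $\vartheta$. Suppose that some $w\in\cM_N(\vartheta^2v_n)$ satisfies $\|w-w^*\|_\infty\le t/4$. We derive a contradiction on an event that does not depend on $w$ and has probability at least $1-\eta$ for large $n$.

\paragraph{Step 1: cutting off the peak.}
The function $g_0=(w-1-t/2)_+$ has compact support in $B_h$, and $t/4\le\|g_0\|_\infty\le Ct$. Morrey's inequality gives $\|\nabla g_0\|_q\ge cth^{-\beta}=cc_0$. Since $\nabla g_0=1_{\{w>1+t/2\}}\nabla w$,
\[
\|\nabla(w-g_0)\|_q^q=\|\nabla w\|_q^q-\|\nabla g_0\|_q^q\le R^q-(cc_0)^q .
\]
Thus $\|\nabla(w-g_0)\|_q\le R-2\zeta$ for a constant $\zeta>0$.

\paragraph{Step 2: repairing the marginals.}
Let $F=g_0p_S$. Then $\|F\|_\infty\le Ct$, $\|F\|_q\le Ch$ and $\|\nabla F\|_q\le C$. For a constant $\lambda\ge1$, let $\chi_X$ and $\chi_A$ be fixed smooth probability densities, rescaled so that $\chi_X\otimes\chi_A$ is supported in $B_{\lambda h}$. This cube lies in $\Omega$ for large $n$. Define
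\[
E_XF=\chi_X(x)\int F(x',a)\,dx',\qquad E_AF=\chi_A(a)\int F(x,a')\,da',
\]
and put $F_1=(I-E_X)(I-E_A)F$.

For any $G$ supported in $B_h$, H\"older's inequality gives
\[
\|E_AG\|_q\le\|\chi_A\|_q(2h)^{1-1/q}\|G\|_q\le C\lambda^{-1/2}\|G\|_q,
\]
since $q>2$. Derivatives in $x$ commute with $E_A$. A derivative in $a$ falls on $\chi_A$ and costs a factor $C/(\lambda h)$, which is offset by $\|F\|_q\le Ch$. Hence $\|\nabla E_AF\|_q\le C\lambda^{-1/2}$. The same argument applies to $E_XF$, and to $E_XE_AF=\chi_X\chi_A\int F$. Therefore
\[
\|\nabla(F_1-F)\|_q\le C\lambda^{-1/2},\qquad \|F_1\|_\infty\le Ct .
\]
Put $g=F_1/p_S$. Then $\|\nabla(g-g_0)\|_q\le C\lambda^{-1/2}+Ct$. Fix $\lambda$ so that this is at most $\zeta$ for large $n$.

The measure $gP$ has the representation
\[
gP=\int F(x',a')\,(\delta_{x'}-\chi_X)\otimes(\delta_{a'}-\chi_A)\,dx'\,da',
\]
where densities are identified with measures. By \eqref{local}, $\|gP\|_*\le C\lambda h\|F\|_1\le Ch^{\beta+d+1}$. Moreover, $g\in W_0^{1,q}(B_{\lambda h})$ and $\|\nabla g\|_q\le R+\zeta$. By \eqref{small}, with probability tending to one, all such functions satisfy $\|g(\hP-P)\|_*\le h^{\beta+d+1}$. Put $\bar g=g-\hP(g)$. Using \eqref{tv} and $h^{\beta+d+1}\le\vartheta v_n^{1/2}$, we obtain
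\[
\hP(\bar g)=0,\qquad \|\bar g\|_\infty\le Ct,\qquad
\|\nabla(w-\bar g)\|_q\le R-\zeta,\qquad \|\bar g\hP\|_N\le C_1\vartheta v_n^{1/2}.
\]

\paragraph{Step 3: lowering the criterion.}
By Proposition~\ref{prop:value}, $V_N\ge c_1v_n$ with probability tending to one. Apply Lemma~\ref{lem:comp} with $T$ of the order of a large multiple of $n^{1/(p+2)}$. By Markov's inequality, there is a constant $C_2$, depending on $\eta$, such that with probability at least $1-\eta/2$ for large $n$,
\[
D_N(w_T)\le c_1v_n/4,\qquad \|\nabla w_T\|_q\le R+C_2,\qquad \|w_T-w^*\|_\infty\le\rho_n .
\]
Let $\tau=\zeta/(\zeta+C_2)$ and $w'=(1-\tau)(w-\bar g)+\tau w_T$. Then $\hP(w')=1$ and $\|\nabla w'\|_q\le R$. Also, $w'$ is uniformly close to one. Hence $w'\in\cW_N$, and Proposition~\ref{prop:hilbert} gives
\[
V_N^{1/2}\le D_N(w')^{1/2}\le(1-\tau)\big\{V_N^{1/2}+(1+C_1)\vartheta v_n^{1/2}\big\}+\tfrac\tau2V_N^{1/2}.
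\]
This forces $\tau c_1^{1/2}\le2(1+C_1)\vartheta$, which is false for small $\vartheta$. On the event considered, every $w\in\cM_N(\vartheta^2v_n)$ therefore has error greater than $t/4=c_0\vartheta^\beta v_n^\alpha/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Take $P$ and $Q$ uniform, so that $w^*=1$, and let $w_T$ and $C_\eta\ge1$ be as in \eqref{goodT}. For those $N$ with $\epsilon_N\le4C_\eta v_n$, the claim follows from part~(a), because $\cM_N(\epsilon_N)$ contains the exact minimizers.

For the remaining $N$, define $h\ge h_n$ by $h^{\beta+d+1}=\epsilon_N^{1/2}$, and put $g=c_0h^\beta\varphi\{(\cdot-z_0)/h\}$. Both factors of $\varphi$ have integral zero, so \eqref{local} gives $\|gP\|_*\le Cc_0\epsilon_N^{1/2}$. By \eqref{small}, the same bound holds for $\|g\hP\|_*$ with probability tending to one.

For small $c_0$ and large $n$, the function $w=w_T+g-\hP(g)$ then belongs to $\cW_N$ and satisfies
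\[
D_N(w)^{1/2}\le(C_\eta v_n)^{1/2}+Cc_0\epsilon_N^{1/2}\le\epsilon_N^{1/2}.
\]
Thus $w\in\cM_N(\epsilon_N)$. Its error is at least $c_0\epsilon_N^\alpha-\rho_n-C\epsilon_N^{1/2}$, which exceeds $c_0\epsilon_N^\alpha/2$ for large $n$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Part (a).}
There are $O(n)$ cubes $B=B_j(z)$ with $j\le j_n$. Each has $P(B)\ge c\log^2n/n$ and $\Pi(B)\le MP(B)$. Bernstein's inequality applies to $\hPi(B)$ by the convexity comparison preceding \eqref{mom}. With probability $1-O(n^{-3})$, all the cubes therefore satisfy
\[
|\hP(B)-P(B)|\le3\Big\{\frac{P(B)\log n}n\Big\}^{1/2},\qquad
|\hPi(B)-\Pi(B)|\le3\Big\{\frac{MP(B)\log n}n\Big\}^{1/2}.
\]
On this event, $\hP(B)/P(B)\to1$ uniformly. For $B=B_j(Z_i)$ and large $n$, it follows that
\[
\Big|r_{ij}-\frac{\Pi(B)}{P(B)}\Big|\le\frac{6M\{P(B)\log n/n\}^{1/2}}{\hP(B)}\le\sigma_{ij},\qquad
\sigma_{ij}\asymp\Big(\frac{2^{jd}\log n}n\Big)^{1/2}.
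\]

The ratio $\Pi(B)/P(B)$ is an average of $w^*$ over $B\cap\Omega$, so it is within $C2^{-j\beta}$ of $w^*(Z_i)$. Choose $j^*\le j_n$ so that $2^{-j^*}$ is of the order of a small multiple of $(\log n/n)^{1/(2\beta+d)}$. For $j^*\le j\le j_n$, the bias $C2^{-j\beta}$ is at most $\sigma_{ij}$, and hence $w^*(Z_i)\in I_{ij}$. The index selected for unit $i$ is therefore at most $j^*$, so $\tilde w_i\in I_{ij^*}$. This gives
\[
\max_i|\tilde w_i-w^*(Z_i)|\le4\max_i\sigma_{ij^*}\le C\rho_n .
\]

Now apply Lemma~\ref{lem:comp} with $T\asymp n^{1/(p+2)}\log^2n$. With probability tending to one, $D_N(w_T)\le v_n/\log n$ and $\|w_T-w^*\|_\infty\le\rho_n\le\gamma$. The vector $(w_T(Z_i))_i$ is then feasible in \eqref{prog}, and its objective value is at most $C\rho_n$. Optimality of $\hat w$ and the triangle inequality give the stated bound. The comparison with $V_N$ follows from Proposition~\ref{prop:value}.

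\paragraph{Part (b).}
Take $h=(\log n/n)^{1/(2\beta+d)}$, and use \eqref{alt} with $m\asymp h^{-d}$ centres whose cubes are disjoint and lie in a fixed cube inside $\Omega$. The corresponding oracle weights are at least $c_0\rho_n$ apart in the uniform norm. The target law is the same for all of them. The Kullback--Leibler divergence of each source sample from a uniform sample is at most
\[
Cn_Sc_0^2h^{2\beta+d}\le Cc_0^2\log n\le\tfrac1{10}\log m
\]
when $c_0$ is small. By Fano's inequality, any rule for identifying the centre has maximal error probability at least $9/10-\log2/\log m$. An estimator with uniform error below $c_0\rho_n/2$ would identify the centre. This proves the claim for the loss $\|\cdot\|_\infty$.

Given a vector $\check w$, extend it to $\Omega$ by using the nearest source point. On the event \eqref{occ}, every point of $\Omega$ is within $C(\log^2n/n)^{1/d}$ of a source point. The uniform error of the extension is then at most $\max_i|\check w_i-w^*(Z_i)|+o(\rho_n)$. The claim for vectors follows. \qed

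\section{Proof of Corollary~\ref{cor}}

Let $k$ be the smoothing kernel, and put $U(a)=(1,(a-a_0)/h)^\top$ and $k_h(a)=h^{-1}k\{(a-a_0)/h\}$. The design matrix $\hP(UU^\top k_h)$ has mean bounded away from singularity and entries with variance $O\{(nh)^{-1}\}$. Its inverse is therefore $O_p(1)$.

Write $\varepsilon_i=Y_i-\mu^*(Z_i)$, $\Delta_i=\hat w_i-w^*(Z_i)$ and $m=\hat\mu-\mu^*$. The difference of the two estimators is the first coordinate of the inverse design matrix applied to
\[
\frac1{n_S}\sum_iU(A_i)k_h(A_i)\varepsilon_i\Delta_i
-\frac1{n_S}\sum_iU(A_i)k_h(A_i)m(Z_i)\Delta_i+\xi(Uk_hm).
\]
By Theorem~\ref{thm:upper} or Theorem~\ref{thm:minimax}, $\max_i|\Delta_i|=O_p(r_n)$. Given all covariates and treatments, the first term is centred and has variance $O_p\{r_n^2/(nh)\}$. The second term is $O_p(r_ns_n)$. Given $\hat\mu$, \eqref{mom} bounds the second moment of the third term by $C\|m\|_\infty^2/(nh)$. Chebyshev's inequality completes the proof. \qed

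\begin{thebibliography}{99}
\bibitem[Adams and Fournier(2003)]{adams} Adams, R.~A. and J.~J.~F. Fournier (2003). \emph{Sobolev Spaces} (2nd ed.). Academic Press.
\bibitem[Ai et~al.(2026)]{ai26} Ai, C., W. Huang, and Z. Zhang (2026). Data-driven uniform inference for general continuous treatment models via minimum-variance weighting. arXiv:2602.01595.
\bibitem[Ai et~al.(2021)]{ai21} Ai, C., O. Linton, K. Motegi, and Z. Zhang (2021). A unified framework for efficient estimation of general treatment models. \emph{Quantitative Economics} 12, 779--816.
\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cheng and Chen(2026)]{cheng} Cheng, J.~J. and G. Chen (2026). Causal generalization of continuous treatment effects under covariate shift. arXiv:2608.19383.
\bibitem[Colasanto et~al.(2026)]{colasanto} Colasanto, F., M. Focardi, M. Fornasier, and F. Mattesini (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
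\bibitem[Deville and S\"arndal(1992)]{deville} Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87, 376--382.
\bibitem[Gerber et~al.(2023)]{gerber} Gerber, P.~R., T. Jiang, Y. Polyanskiy, and R. Sun (2023). Density estimation using the perceptron. arXiv:2312.17701.
\bibitem[Goldenshluger and Nemirovski(1997)]{gn} Goldenshluger, A. and A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics} 6, 135--170.
\bibitem[Griebel and Knapek(2000)]{griebel} Griebel, M. and S. Knapek (2000). Optimized tensor-product approximation spaces. \emph{Constructive Approximation} 16, 525--540.
\bibitem[Hirano and Imbens(2004)]{hirano} Hirano, K. and G.~W. Imbens (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, 73--84. Wiley.
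\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\bibitem[Huling et~al.(2024)]{huling} Huling, J.~D., N. Greifer, and G. Chen (2024). Independence weights for causal inference with continuous treatments. \emph{Journal of the American Statistical Association} 119, 1657--1670.
\bibitem[Kennedy et~al.(2017)]{kennedy} Kennedy, E.~H., Z. Ma, M.~D. McHugh, and D.~S. Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society B} 79, 1229--1245.
\bibitem[Lepski(1990)]{lepski} Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.
\bibitem[Lin et~al.(2023)]{lin} Lin, Z., P. Ding, and F. Han (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.
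\bibitem[Liu et~al.(2026)]{liu} Liu, S., C. Park, and G. Chen (2026). Weighted spline-expanded networks with distributional balancing for continuous treatment effects. arXiv:2609.33740.
\bibitem[Sejdinovic et~al.(2013)]{sej} Sejdinovic, D., B. Sriperumbudur, A. Gretton, and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Annals of Statistics} 41, 2263--2291.
\bibitem[Sz\'ekely et~al.(2007)]{szekely} Sz\'ekely, G.~J., M.~L. Rizzo, and N.~K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics} 35, 2769--2794.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\end{document}
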